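\documentclass[12pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{natbib}
\usepackage[a4paper]{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\normalsize\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}

\def\mc{\mathcal}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fh}{\widehat{f}_n}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\begin{center}
\textbf{A Short Proof of Consistency for Individualized Treatment Regimes\\ Estimated from Crossover Designs}\\
\vspace{0.1in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Precision medicine seeks rules that match each patient to the better of the available treatments. Crossover generalized outcome weighted learning, due to Nguyen et al., estimates such a rule from a $2\times2$ crossover trial after adjusting for carryover. Its main guarantee is a global consistency theorem, argued through Donsker classes and a calibration theorem for surrogate losses. We give a short, self-contained proof whose probabilistic core is the exchange of one patient for an independent copy. Both the tuning parameter and the carryover estimator may depend on the trial data. One hypothesis has to be corrected: the original statement asks only that estimated and true rewards usually agree in sign, and we show by example that it is false in that form. We prove that the estimated rule attains the optimal value in the limit whenever the mean carryover error tends to zero and the function class is rich enough. The surrogate risk converges whenever that error is of smaller order than the square root of the tuning parameter, and this exponent cannot be lowered.
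\end{abstract}

\section{Introduction}

Patients with the same diagnosis often respond differently to the same treatment. An individualized treatment regime (ITR) uses a patient's covariates to choose a treatment, and it is optimal if no other regime gives a larger mean outcome \citep{qian}. Crossover trials are attractive for learning an ITR because every participant tries both treatments. \citet{nguyen} exploit this by feeding the within-patient difference in responses, less an estimated carryover effect, into the generalized outcome weighted learning (GOWL) method of \citet{chen}. Their main theorem, Theorem 3.2 in the arXiv version, asserts that the risk of the resulting estimator converges to the best attainable risk. All our references to their paper are to that version.

Several routes to results of this kind are known. \citet{zhao} and \citet{nguyen} bound the norm of the estimator and appeal to the Donsker property of a rescaled class of losses; \citet{zhou} use empirical process techniques for general Lipschitz losses; \citet{bm} bound uniform deviations for kernel classes by concentration, symmetrization, and contraction; and \citet{son} allow estimated weights and an estimated subspace under a stronger condition on the tuning parameter. A more elementary route is algorithmic stability \citep{be, zhang03, ssss}, which \citet{sadi} develop for weighted support vector machines. However, the stability proofs use a tuning parameter fixed in advance, whereas the theorem of \citet{nguyen} allows it to be random and also involves estimated rewards.

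In this paper, we apply the replace-one identity of stability theory to the function with the worst penalized deviation, in place of the estimator. Combined with the two-maximizer comparison from the proof of the contraction principle \citep{lt, mz}, it does the work of symmetrization and contraction in one three-line calculation. The penalty then absorbs both the sampling error and the carryover error by completing a square. No result from empirical process theory or learning theory is invoked.

The theorem cannot be proved exactly as printed. It controls the carryover estimator only through the signs of the estimated rewards, and both of its conclusions can fail when every sign is correct. We replace that hypothesis by one on the mean carryover error, keep both conclusions, and show that the replacement is sharp in its exponent. The original statement is recovered unchanged when carryover is absent or known. It is also recovered when carryover is estimated independently and the reward has enough mass on both sides of zero.

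Section 2 describes the estimator and states two lemmas. Section 3 gives Fisher and global consistency. Section 4 presents the counterexamples, and Section 5 closes with a discussion. The assumptions and proofs are in the Appendix.

\section{Methodology}

We first recall crossover GOWL and then put its loss in a form that needs no case analysis on signs.

\subsection{Existing Methods}

The data are $n$ i.i.d.\ copies of $(\X,A_1,Y_1,Y_2)$. Here $\X\in\mc{X}$ is a covariate vector, $A_1\in\{-1,1\}$ and $A_2=-A_1$ are the treatments in the two periods, and
\begin{equation}
Y_1=\mu(\X)+A_1c(\X)+\epsilon_1,\qquad
Y_2=\mu(\X)+A_2c(\X)+\delta_{A_1}(\X)+\epsilon_2,
\label{model}
\end{equation}
where $\delta$ is the carryover effect. With $\sign(0)=1$, an optimal ITR is $D_0=\sign(c)$. Given an estimator $\widehat\delta$, the true and estimated rewards are
$$R=Y_1-Y_2+\delta_{A_1}(\X),\qquad \widehat R=Y_1-Y_2+\widehat\delta_{A_1}(\X).$$
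We write $\PP_n$ for the sample mean and $\PP$ for the mean over a new patient, with fitted quantities held fixed.

Let $\mc{H}$ be a reproducing kernel Hilbert space with kernel $k$ and norm $\|\cdot\|$, and let $\mc{F}$ be any nonempty subset of $\mc{H}$. Put $\psi(u,v)=\max\{1-\sign(u)v,0\}$. Crossover GOWL recommends $\sign(\fh)$, where $\fh$ minimizes
\begin{equation}
\PP_n\left[\frac{|\widehat R|}{P(A_1|\X)}\psi\{\widehat R,A_1f(\X)\}\right]+\lambda_n\|f\|^2
\label{objective}
\end{equation}
over $f\in\mc{F}$. The 0-1 risk and the surrogate risk are
$$\mc{R}(f)=\PP\left[\frac{Y_1\,1\{A_1\neq\sign f(\X)\}}{P(A_1|\X)}\right],\qquad
\mc{R}_\psi(f)=\PP\left[\frac{|R|}{P(A_1|\X)}\psi\{R,A_1f(\X)\}\right].$$
\citet{nguyen} display $\mc{R}_\psi$ with $\widehat R$ but use $R$ in their proofs. We follow the proofs, so that the limiting risk does not depend on the sample. Let $f_0$ and $f_0^*$ minimize $\mc{R}$ and $\mc{R}_\psi$ over all measurable functions. Let $f^*$ minimize $\mc{R}_\psi$ over $\mc{F}$; if there is no minimizer, $\mc{R}_\psi(f^*)$ denotes the infimum.

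\subsection{A Signed Form of the Loss}

As is common in the classification approach to ITRs \citep{zhang12}, we merge weight and label into one signed variable,
$$Z=\frac{A_1R}{P(A_1|\X)},\qquad \widehat Z=\frac{A_1\widehat R}{P(A_1|\X)}.$$
Define
$$\ell(z,t)=\max\{|z|-zt,0\}-|z|=
\begin{cases}-z\min(t,1),& z\geq0,\\ -z\max(t,-1),& z\leq0,\end{cases}$$
and abbreviate $\ell_f=\ell\{Z,f(\X)\}$ and $\widehat\ell_f=\ell\{\widehat Z,f(\X)\}$. Then $\mc{R}_\psi(f)=\PP|Z|+\PP\ell_f$, and $\fh$ minimizes $\PP_n\widehat\ell_f+\lambda_n\|f\|^2$. Reading off the slopes of $\ell$ gives
\begin{equation}
|\ell(z,t)-\ell(z,t')|\leq|z|\,|t-t'|,\qquad
|\ell(z,t)-\ell(z',t)|\leq|t|\,|z-z'|.
\label{lip}
\end{equation}
The second bound holds whether or not $z$ and $z'$ have the same sign.

We also use the standard device of clipping; see, e.g., \citet{shs}. Let $\tau(t)=\max\{-1,\min(t,1)\}$, $m(z,t)=-z\tau(t)$, and $m_f=m\{Z,f(\X)\}$. The two cases defining $\ell$ show that $m\leq\ell$, with equality when $|t|\leq1$.

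The first lemma is the hinge loss comparison of \citet{zhang04} and \citet{bjm}, in the form needed here.

\begin{lem}\label{compare}
For every measurable $f$,
$$2\{\mc{R}(f)-\mc{R}(f_0)\}\;\leq\;4\PP|c|+\PP m_f\;\leq\;4\PP|c|+\PP\ell_f\;=\;\mc{R}_\psi(f)-\mc{R}_\psi(f_0^*).$$
\end{lem}

The second lemma controls the sampling error on all of $\mc{H}$ at once. Let $\kappa^2=\sup_x k(x,x)$, so that $|f(x)|\leq\kappa\|f\|$.

\begin{lem}\label{exchange}
Let $\phi$ be either $\ell$ or $m$, and for $a>0$ put
$$S_n^\phi(a)=\sup_{f\in\mc{H}}\left\{\PP\phi_f-\PP_n\phi_f-a\|f\|^2\right\}.$$
Then $S_n^\phi(a)\geq0$ and $E[S_n^\phi(a)]\leq\kappa^2E[Z^2]/(na)$. Consequently, $S_n^\phi(a_n)\to_P0$ for any positive, possibly random, sequence with $na_n\to_P\infty$.
\end{lem}

\section{Theoretical Results}

All results use Assumptions 1--4 of Appendix A. Let $\overline{\mc{F}}$ be the closure of $\mc{F}$ in $L_1(P_{\X})$. It contains the closures in the kernel, supremum, and $L_2(P_{\X})$ norms, so the results hold for those choices too. We begin with Fisher consistency.

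\begin{thm}\label{fisher}
Almost surely on $\{c(\X)\neq0\}$, $\sign f_0^*(\X)=D_0(\X)$. If $f_0^*\in\overline{\mc{F}}$, then $\mc{R}_\psi(f^*)=\mc{R}_\psi(f_0^*)$, and any minimizer $f^*$ has the same property.
\end{thm}

Where $c=0$, both treatments are optimal. For global consistency, define the mean carryover error
$$\Delta_n=\PP_n\left|\widehat\delta_{A_1}(\X)-\delta_{A_1}(\X)\right|.$$

\begin{thm}\label{global}
Suppose $\lambda_n>0$, $\lambda_n\to_P0$, and $n\lambda_n\to_P\infty$. Both $\lambda_n$ and $\widehat\delta$ may depend on the data in any way.
\begin{enumerate}
\item[(a)] If $\Delta_n=o_P(\lambda_n^{1/2})$, then $\mc{R}_\psi(\fh)\to_P\mc{R}_\psi(f^*)$.
\item[(b)] If $\Delta_n=o_P(1)$ and $f_0^*\in\overline{\mc{F}}$, then $\mc{R}(\fh)\to_P\mc{R}(f_0)$.
\end{enumerate}
\end{thm}

In place of a condition on $\Delta_n$, \citet{nguyen} assume that $|\widehat\delta|<M_1$ with probability tending to one and that
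\begin{equation}
\PP\,1\{\sign\widehat R\neq\sign R\}=o_P(\lambda_n).
\label{signcond}
\end{equation}
We call this pair of requirements the \emph{sign hypothesis}. When $\widehat\delta=\delta$, it holds trivially, as do our conditions on $\Delta_n$. It also suffices in the following setting.

\begin{cor}\label{recover}
Let $\lambda_n$ be as in Theorem \ref{global}, and let $\widehat\delta$ be independent of the $n$ patients in (\ref{objective}). Suppose there are $b,t_0>0$ such that, almost surely,
$$\min\{P(0<R<t\,|\,\X,A_1),\ P(-t<R<0\,|\,\X,A_1)\}\geq bt^2\qquad(0<t\leq t_0).$$
Then the sign hypothesis implies $\Delta_n=o_P(\lambda_n^{1/2})$, so both parts of Theorem \ref{global} apply.
\end{cor}

The displayed condition holds, for instance, if the conditional density of $R$ is uniformly bounded below near zero.

\section{Counterexamples}

These examples explain the hypotheses of Theorem \ref{global} and play no part in its proof. In both, $\mu=0$, the treatment $A_1$ is a fair sign independent of the covariates and errors, the outcomes are bounded, and the error covariance matrix is positive definite.

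\subsection{The Sign Hypothesis Is Not Sufficient}

Let $\mc{X}$ be one point and $k=1$, so that $\mc{F}=\mc{H}=\mathbb{R}$ contains every function on $\mc{X}$. Let $\epsilon_1$ and $\epsilon_2$ be independent and uniform on $\{-3,3\}$ and $\{-1,1\}$. Take $c=1/2$, $\delta_a=2a$, and $\widehat\delta=0$. Then
$$R=A_1+\epsilon_1-\epsilon_2,\qquad \widehat R=-A_1+\epsilon_1-\epsilon_2.$$
Since $|\epsilon_1-\epsilon_2|\geq2$, the signs always agree, and the sign hypothesis holds.

However, $\widehat R$ is the true reward of a trial with $c=-1/2$ and no carryover. Theorem \ref{global}(b), applied to that trial, gives $P(\fh<0)\to1$ for every admissible $\lambda_n$. In the actual trial $D_0=1$. On the event $\{\fh<0\}$ we therefore have $\mc{R}(\fh)-\mc{R}(f_0)=1$, and $\mc{R}_\psi(\fh)-\mc{R}_\psi(f^*)\geq2$ by Lemma \ref{compare}. Both conclusions fail. The failure for $\mc{R}$ does not depend on whether $R$ or $\widehat R$ is used to define $\mc{R}_\psi$.

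The original argument breaks where it compares the true and estimated losses after replacing both $|R|$ and $|\widehat R|$ by their maximum. At $f=0$, that step would force $|R|=|\widehat R|$ almost surely.

\subsection{The Exponent $1/2$ Is Sharp}

For $j\geq1$, put $q_j=4^{-j}$ and $p_j=4^{-j^2}$. Let $\X$ take the values $(j,p_j)$, $(j,1)$, and $(j,-1)$ with probabilities $q_j$, $p_j(1-q_j)$, and $p_j$, and put the remaining mass at $(0,0)$. Use the kernel $k\{(j,v),(j',v')\}=vv'1\{j=j'\}$ and $\mc{F}=\mc{H}$. Thus $f(j,v)=v\theta_j$, $f(0,0)=0$, and $\|f\|^2=\sum_{j\geq1}\theta_j^2$.

Set $\delta=0$. Away from $(0,0)$, let $c=1/4$ and let the errors vanish, so that $Z=1$. At $(0,0)$, let $c=0$ and let the errors be independent and uniform on $\{-1/4,1/4\}$. Then $\PP|Z|<1$, and $\PP[Zf(\X)]=0$ for all $f\in\mc{H}$. Since $\ell(z,t)\geq-zt$, we may take $f^*=0$, and $\mc{R}_\psi(f^*)=\PP|Z|<1$.

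Let $j=j_n\to\infty$ so slowly that $\lambda_n=q_jp_j^2/4$ satisfies $n\lambda_n\to\infty$. Let $\widehat\delta_a=-a(1-q_j/4)/2$ at $(j,-1)$ and $\widehat\delta_a=0$ elsewhere. This gives $\widehat Z=q_j/4$ at $(j,-1)$ and changes no sign. By Chebyshev's inequality, the sample frequencies $\widehat q$ of $(j,p_j)$ and $\widehat p$ of $(j,-1)$ satisfy $\widehat q/q_j\to_P1$ and $\widehat p/p_j\to_P1$. Hence $\Delta_n=O_P(p_j)=o_P(\lambda_n^\alpha)$ for every $\alpha<1/2$.

The objective (\ref{objective}) separates over the coordinates of $\theta$. On $\theta_j<1/p_j$, its slope in $\theta_j$ is at most
$$-\widehat q\,p_j+\widehat p\,q_j/4+2\lambda_n/p_j=p_jq_j\{-1/4+o_P(1)\}.$$
So, with probability tending to one, the fitted $\theta_j$ is at least $1/p_j$, and the point $(j,-1)$ alone contributes more than $1$ to $\mc{R}_\psi(\fh)$. Theorem \ref{global}(a) thus fails for every smaller exponent, even if the sign hypothesis is added.

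\section{Discussion}

Global consistency of crossover GOWL follows from the two Lipschitz bounds in (\ref{lip}), one exchange of a patient, and a pointwise comparison of losses. Compared with the argument of \citet{nguyen}, the proof needs no preliminary bound on $\|\fh\|$, no Donsker theorem or preservation result, no bound on $\widehat\delta$, and no external calibration theorem. Compared with the Rademacher argument, it needs no concentration inequality and no separate symmetrization step. Compared with the stability argument, it needs no convexity and no analysis of how the minimizer moves, which is why a random $\lambda_n$ and an arbitrary class $\mc{F}$ cause no extra work. The inequality in Lemma \ref{exchange} could also be deduced from the classical symmetrization and contraction inequalities. Our contribution is its direct derivation and the short reduction of the theorem to it.

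As in the original theorem, the kernel is fixed and there is no unpenalized intercept. Boundedness of the kernel is only a convenience. The same proof works if $E[k(\X,\X)]<\infty$, provided the errors in $\Delta_n$ are weighted by $1+k(\X,\X)^{1/2}$. Whether a particular regression method for the carryover effect meets the conditions on $\Delta_n$ is a separate question, which we have not studied.

\section*{Appendix}

\subsection*{Appendix A}

We work under the following assumptions.
\begin{enumerate}
\item \textit{Positivity}: $P(A_1=a|\X)\geq\pi_0>0$ almost surely for $a=\pm1$.
\item \textit{Model}: (\ref{model}) holds with $E[\epsilon_1|\X,A_1]=E[\epsilon_2|\X,A_1]=0$.
\item \textit{Boundedness}: $|Y_1|,|Y_2|<M_0$ and $|\delta_{A_1}(\X)|<M_1$ almost surely.
\item \textit{Regularity}: $k$ is measurable, $\kappa<\infty$, $\mc{H}$ is separable, and $\fh$ is a measurable minimizer of (\ref{objective}).
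\end{enumerate}
Assumptions 1--3 are those of \citet{nguyen}, whose causal assumptions enter only through the conditional means in Assumption 2. They imply that $Z$ is bounded. Assumption 4 spells out the usual measurability conventions and the kernel bound that their proof uses implicitly. The conditions on $k$ and $\mc{H}$ hold for every bounded continuous kernel on $\mc{X}\subseteq\mathbb{R}^p$, including the Gaussian kernel.

\begin{proof}[Proof of Lemma \ref{compare}]
By the model, $E[R|\X,A_1]=2A_1c(\X)$. Summing over the two values of $A_1$ gives $E[Z|\X]=4c(\X)$ and, in the same way, $\mc{R}(f)=\PP[\mu-c\sign f]$. So $D_0$ minimizes $\mc{R}$, and
$$2\{\mc{R}(f)-\mc{R}(f_0)\}=2\PP[|c|-c\sign f]\leq4\PP[|c|-c\,\tau(f)]=4\PP|c|+\PP m_f.$$
The inequality holds pointwise: $|c|-c\,\tau(f)$ is nonnegative, and it is at least $|c|$ wherever $c\sign f<0$. Since $m\leq\ell$, the right side is at most $4\PP|c|+\PP\ell_f$. This last quantity is therefore nonnegative. It vanishes at $f=D_0$ and differs from $\mc{R}_\psi(f)$ by a constant, so it equals $\mc{R}_\psi(f)-\mc{R}_\psi(f_0^*)$.
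\end{proof}

\begin{proof}[Proof of Lemma \ref{exchange}]
Both choices of $\phi$ satisfy $\phi(z,0)=0$ and $|\phi(z,t)-\phi(z,t')|\leq|z|\,|t-t'|$. Taking $f=0$ shows that $S_n^\phi(a)\geq0$.

Consider first one patient $W=(\X,Z)$, a finite set $T\subset\mc{H}$ containing $0$, and any function $u:T\to\mathbb{R}$. Let $g=g_W$ maximize $u(f)+\PP\phi_f-\phi_f(W)$ over $T$, with ties broken in a fixed order. Let $g'=g_{W'}$ for an independent copy $W'$ of $W$. Then $g'$ has the same law as $g$ and is independent of $W$, so $E[u(g)]=E[u(g')]$ and $E[\PP\phi_g]=E[\phi_{g'}(W)]$. With $\sigma$ an independent fair sign, it follows that
\begin{align}
E\max_{f\in T}\{u(f)+\PP\phi_f-\phi_f(W)\}
&=E\left[\tfrac12u(g)+\tfrac12u(g')+\phi_{g'}(W)-\phi_g(W)\right]\nonumber\\
&\leq E\left[\tfrac12u(g)+\tfrac12u(g')+|Zg'(\X)-Zg(\X)|\right]\nonumber\\
&\leq E\max_{f\in T}\{u(f)+2\sigma Zf(\X)\}.\label{swap}
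\end{align}
For the last step, when $\sigma=1$ choose whichever of $g,g'$ has the larger value of $Zf(\X)$, and when $\sigma=-1$ choose the other.

Now apply (\ref{swap}) to patients $i=1,\ldots,n$ in turn, conditioning on the other patients and signs, with
$$u(f)=\sum_{j<i}2\sigma_jZ_jf(\X_j)+\sum_{j>i}\{\PP\phi_f-\phi_f(W_j)\}-na\|f\|^2.$$
Put $h=\sum_i\sigma_iZ_ik(\cdot,\X_i)$. Using the reproducing property and completing the square, we obtain
$$nE\max_{f\in T}\{\PP\phi_f-\PP_n\phi_f-a\|f\|^2\}
\leq E\max_{f\in T}\{2\langle h,f\rangle-na\|f\|^2\}\leq\frac{E\|h\|^2}{na}.$$
The cross terms in $\|h\|^2$ have mean zero, so $E\|h\|^2\leq n\kappa^2E[Z^2]$. Let $T$ increase to a countable dense subset of $\mc{H}$. Continuity in $f$ and monotone convergence give the bound on $E[S_n^\phi(a)]$.

Finally, $S_n^\phi$ is nonincreasing in $a$. For any $K,\eta>0$, Markov's inequality at $a=K/n$ gives
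$$P\{S_n^\phi(a_n)>\eta\}\leq P(na_n<K)+\kappa^2E[Z^2]/(K\eta).$$
Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fisher}]
Lemma \ref{compare} gives $\mc{R}(f_0^*)=\mc{R}(f_0)$, that is, $\PP[|c|-c\sign f_0^*]=0$. This is the first claim. By (\ref{lip}) and the boundedness of $Z$, $\mc{R}_\psi$ is continuous on $L_1(P_{\X})$. Its infima over $\mc{F}$ and $\overline{\mc{F}}$ therefore agree, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
Put $e_n=\PP_n|\widehat Z-Z|\leq\Delta_n/\pi_0$, which is $o_P(1)$ in both parts. Let
$$J_n=\PP_n\widehat\ell_{\fh}+\lambda_n\|\fh\|^2,\qquad L=\inf_{f\in\mc{F}}\PP\ell_f.$$
For each fixed $f\in\mc{F}$, the definition of $\fh$, (\ref{lip}), and the law of large numbers give
$$J_n\leq\PP_n\ell_f+\kappa e_n\|f\|+\lambda_n\|f\|^2\to_P\PP\ell_f.$$
Since $f$ is arbitrary, $J_n\leq L+o_P(1)$.

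(a) By the definition of $S_n^\ell$, then (\ref{lip}), and then completing the square,
\begin{align*}
L\leq\PP\ell_{\fh}&\leq\PP_n\ell_{\fh}+\tfrac12\lambda_n\|\fh\|^2+S_n^\ell(\lambda_n/2)\\
&\leq J_n+\kappa e_n\|\fh\|-\tfrac12\lambda_n\|\fh\|^2+S_n^\ell(\lambda_n/2)\\
&\leq J_n+\frac{\kappa^2e_n^2}{2\lambda_n}+S_n^\ell(\lambda_n/2).
\end{align*}
The last two terms are $o_P(1)$ by hypothesis and by Lemma \ref{exchange}. Hence $\PP\ell_{\fh}\to_PL$, and adding $\PP|Z|$ proves (a).

(b) Since $|\tau|\leq1$ and $m\leq\ell$, we have $m(Z,t)\leq\ell(\widehat Z,t)+|\widehat Z-Z|$ for every $t$. Therefore, by Lemma \ref{exchange},
$$\PP m_{\fh}\leq\PP_nm_{\fh}+\lambda_n\|\fh\|^2+S_n^m(\lambda_n)\leq J_n+e_n+S_n^m(\lambda_n)\leq L+o_P(1).$$
When $f_0^*\in\overline{\mc{F}}$, Theorem \ref{fisher} and Lemma \ref{compare} give $L=-4\PP|c|$. Lemma \ref{compare} then yields
$$0\leq2\{\mc{R}(\fh)-\mc{R}(f_0)\}\leq\PP m_{\fh}-L\leq o_P(1),$$
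which proves (b).
\end{proof}

\subsection*{Appendix B}

\begin{proof}[Proof of Corollary \ref{recover}]
Write $d=\widehat\delta_{A_1}(\X)-\delta_{A_1}(\X)$, so that $\widehat R=R+d$. Condition on $\widehat\delta$ and work on the event that $|d|\leq2M_1$, whose probability tends to one. The signs of $R$ and $\widehat R$ differ whenever $R$ lies strictly between $0$ and $-d$. Hence
$$\PP\,1\{\sign\widehat R\neq\sign R\}\geq b\,\PP[\min(|d|,t_0)^2]\geq b\min\left(1,\frac{t_0}{2M_1}\right)^2(\PP|d|)^2,$$
and (\ref{signcond}) gives $\PP|d|=o_P(\lambda_n^{1/2})$. By independence and Chebyshev's inequality, $\Delta_n=\PP|d|+O_P(n^{-1/2})$. Finally, $n^{-1/2}=o_P(\lambda_n^{1/2})$ because $n\lambda_n\to_P\infty$.
\end{proof}

\end{document}
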